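# A Short Proof and a Sharp Form of the Concentration Bound for the Transformed Gram Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

Rahman, Johnson and Subba Rao cluster $N$ objects with $P\gg N$ features by grouping the rows of a transformed Gram matrix. Their main theoretical result bounds the mean squared distance between this matrix and its expectation by an explicit quantity $\Delta_P^2$. We give a short proof of a sharp form of this result. One application of the law of total variance handles the first $N$ columns, and the triangle inequality handles the last. The published inequality needs a correction, because its proof omits one entry from every row, and we give a counterexample with four objects. For the entries that the published proof counts, we obtain a bound no larger than $\Delta_P^2$ without further assumptions. For the whole matrix, we obtain a bound that is attained with equality. It yields the published rate in all cases, and the published constant for exactly those cluster sizes and bounds on feature means and variances for which that constant is valid.

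**Keywords:** Clustering; concentration; Gram matrix; high-dimensional features; law of total variance

## I. INTRODUCTION

When many weakly dependent features are recorded on a few objects, the normalized inner products of the feature vectors are nearly deterministic. Hall, Marron and Neeman [1] described the resulting geometry. Terada [2] used it to show that clustering the rows of an inner product or distance matrix is consistent as the number of features grows. Those results are asymptotic. Amini and Razaee [3] give finite-sample bounds for Gram matrices in the operator norm, under sub-Gaussian assumptions.

Rahman, Johnson and Subba Rao [4] base their GMAC algorithm on a Gram matrix with a rearranged diagonal. They support it with an explicit mean squared error bound, their Lemma 1, which requires only four moments. The only proof we know is the one in [4] and its preprint [5]. It passes through two auxiliary lemmas, expands the inner products about the cluster means, and estimates six resulting terms. It also leaves out the averaged diagonal entries. As a consequence, the inequality as printed can fail when the cluster means are very small relative to the noise.

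In this article, we replace the expansion of the cross-products by conditioning. Outside the last column, every entry of the transformed matrix is an inner product of two independent vectors, and this includes the omitted entries. A single variance identity therefore covers all of them. The identity is classical: see Goodman [6] for products of scalars, and Brown and Rutemiller [7] for inner products of vectors. Bounding a quadratic form by the absolute sum of a covariance matrix is taken from [4], as is, in substance, our estimate for the last column. Our contribution is the shorter argument, the corrected bound, and the proof that this bound is exact. No result from the cited papers is used in the proofs.

Section II describes the transformation, and Section III states the bounds. Section IV shows that they are attained and compares them with the published bound. Section V concludes, and the appendices contain the proofs.

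### A. NOTATION

We write $\|\cdot\|_2$ for the Euclidean or Frobenius norm, and $\|\mathbf A\|_1=\sum_{p,q}|A_{p,q}|$. The symbols $\mathbf 1_P$ and $\mathbf I_P$ stand for the all-ones vector and the identity matrix. We use $\mathrm{Var}$ for a variance or covariance matrix and $\mathrm{sd}$ for a standard deviation.

### B. FRAMEWORK

There are $N\ge2$ objects, with labels $\boldsymbol\delta=(\delta_1,\dots,\delta_N)\in\{1,\dots,K_0\}^N$. All moments are conditional on $\boldsymbol\delta$. Any bound that does not depend on $\boldsymbol\delta$ also holds unconditionally, by averaging.

Given $\boldsymbol\delta$, the feature vectors $\boldsymbol x_1,\dots,\boldsymbol x_N\in\mathbb R^P$ are independent and have finite fourth moments. Independence is stated in [5] and used in the proof in [4]. Standardizing features by sample statistics generally destroys it, and neither that proof nor ours covers this preprocessing step.

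If $\delta_i=a$, then $\boldsymbol x_i$ has mean $\boldsymbol\mu_a$ and covariance matrix $\boldsymbol\Sigma_a$, and the vector $\boldsymbol z_i=((x_{i,p}-\mu_{a,p})^2)_{p=1}^P$ has covariance matrix $\boldsymbol\Upsilon_a$. As in [4], put

$$
\tau_P=\max_a\|\boldsymbol\Sigma_a\|_1^{1/2},\qquad
\kappa_P=\max_a\|\boldsymbol\Upsilon_a\|_1^{1/2},
$$

$$
\mu=\sup_{a,p}|\mu_{a,p}|<\infty,\qquad
\sigma=\sup_{a,p}(\boldsymbol\Sigma_a)_{p,p}^{1/2}<\infty .
$$

The last two quantities are called $\mu_{\sup}$ and $\sigma_{\sup}$ in [4].

## II. THE TRANSFORMATION ON THE GRAM MATRIX

The following definitions are those of [4].

**Definition 2.1:** The Gram matrix $\mathbf G$ has entries $g_{i,j}=\boldsymbol x_i^T\boldsymbol x_j/P$. Let $S_i=\{k\ne i:\delta_k=\delta_i\}$ and $r_i=|S_i|$. The $N\times(N+1)$ matrix $\mathbf M^{\boldsymbol\delta}$ has entries

$$
m^{\boldsymbol\delta}_{i,j}=
\begin{cases}
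g_{i,j}, & j\le N,\ j\ne i,\\
r_i^{-1}\sum_{k\in S_i}g_{i,k}, & j=i,\\
g_{i,i}, & j=N+1.
\end{cases}
$$

**Definition 2.2:** Let $\theta_{a,b}=\boldsymbol\mu_a^T\boldsymbol\mu_b/P$ and $\theta_a=(\boldsymbol\mu_a^T\boldsymbol\mu_a+\operatorname{tr}\boldsymbol\Sigma_a)/P$. The center of cluster $a$ is

$$
\boldsymbol\theta_a=(\theta_{a,\delta_1},\dots,\theta_{a,\delta_N},\theta_a),
$$

and $\boldsymbol\Theta$ is the matrix whose row $i$ is $\boldsymbol\theta_{\delta_i}$.

Thus $\mathbf M^{\boldsymbol\delta}$ consists of the $N^2$ entries of $\mathbf G$ and $N$ additional averages. If object $i$ is alone in its cluster, its average is undefined, and we leave that entry out of the norm. The cluster sizes $n_a$ enter our bounds through

$$
c=\sum_{i:\,r_i\ge1}\frac1{r_i}=\sum_{a:\,n_a\ge2}\frac{n_a}{n_a-1}\le\min(N,2K_0).
$$

## III. CONCENTRATION OF THE $m^{\delta}$-VECTORS

Two assumptions are made in [4].

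**Assumption 1:** For some $\eta>0$, we have $\|\boldsymbol\theta_a-\boldsymbol\theta_b\|_2>\eta$ whenever $a\ne b$.

**Assumption 2:** Both $\tau_P$ and $\kappa_P$ are $O(P^{1/2})$ as $P\to\infty$.

Under these assumptions, Lemma 1 of [4] asserts that

$$
\mathbb E\|\mathbf M^{\boldsymbol\delta}-\boldsymbol\Theta\|_2^2\le\Delta_P^2,
\tag{1}
$$

where

$$
\Delta_P^2=\frac N{P^2}\left\{(N-1)\tau_P^2(2\mu+\sigma)^2+(\kappa_P+2\tau_P\mu)^2\right\}.
$$

Our main result needs neither assumption. It is expressed through

$$
B_P=\frac N{P^2}\left\{(N-1)\tau_P^2(2\mu^2+\sigma^2)+(\kappa_P+2\tau_P\mu)^2\right\}\le\Delta_P^2 .
$$

**Theorem 1:** In the framework of Section I-B,

$$
\mathbb E\|\mathbf G-\mathbb E\mathbf G\|_2^2\le B_P
\tag{2}
$$

and

$$
\mathbb E\|\mathbf M^{\boldsymbol\delta}-\boldsymbol\Theta\|_2^2
\le B_P+\frac{\tau_P^2}{P^2}\left\{N\mu^2+c(\mu^2+\sigma^2)\right\}.
\tag{3}
$$

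**Corollary 1:** Inequality (1) holds whenever

$$
N\mu^2+c(\mu^2+\sigma^2)\le 2N(N-1)\mu(\mu+2\sigma),
\tag{4}
$$

and in particular whenever $\mu\ge K_0\sigma/\{2N(N-1)\}$. In all cases,

$$
\mathbb E\|\mathbf M^{\boldsymbol\delta}-\boldsymbol\Theta\|_2^2
\le\left\{1+\frac{c}{N(N-1)}\right\}\Delta_P^2\le\frac N{N-1}\Delta_P^2 .
\tag{5}
$$

Both statements are proved in Appendix A.

For fixed $N$, Assumption 2, inequality (5) and Markov's inequality give $\|\mathbf M^{\boldsymbol\delta}-\boldsymbol\Theta\|_2=O_p(P^{-1/2})$, which is the rate claimed in [4]. Condition (4) is mild. For the simulation design of [4], with $N=100$ and $K_0=4$, it suffices that $\mu/\sigma\ge1/4950$, and that design has $\mu/\sigma=2.5$.

## IV. A COMPARISON WITH THE PUBLISHED BOUND

### A. SHARPNESS

The next result shows that condition (4) cannot be weakened.

**Proposition 1:** Fix $\mu,\sigma>0$, $\gamma\ge0$, and labels with $n_a\ge2$ for every $a$. There is a model, defined for all $P\ge K_0$, that has these values of $\mu$ and $\sigma$, has $\tau_P=\sigma\sqrt P$ and $\kappa_P=\gamma\sigma^2\sqrt P$, satisfies Assumptions 1 and 2, and gives equality in (2) and (3).

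Consequently, (1) holds for all models with the given $\boldsymbol\delta$, $\mu$ and $\sigma$ if and only if (4) holds.

The proof is in Appendix B.

### B. AN EXAMPLE WITH FOUR OBJECTS

The failure of (1) can be checked by hand. Take $\boldsymbol\delta=(1,1,2,2)$ and

$$
x_{i,p}=(-1)^{\delta_i}(1+13\,\varepsilon_{i,p}),
$$

where the $\varepsilon_{i,p}$ are independent and uniform on $\{-1,1\}$. Then $\mu=1$, $\sigma=13$, $\tau_P^2=169P$, $\kappa_P=0$ and $\|\boldsymbol\theta_1-\boldsymbol\theta_2\|_2=4$. Both assumptions therefore hold.

Each of the 16 entries in the first four columns of $\mathbf M^{\boldsymbol\delta}$ equals an off-diagonal entry of $\mathbf G$, and has variance $(170^2-1)/P$. Each entry of the last column has variance $26^2/P$. Hence

$$
\mathbb E\|\mathbf M^{\boldsymbol\delta}-\boldsymbol\Theta\|_2^2=\frac{16\cdot28899+4\cdot676}{P}=\frac{465088}{P},
$$

whereas

$$
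\Delta_P^2=\frac{4(3\cdot169\cdot225+676)}{P}=\frac{459004}{P}.
$$

Dividing the features by $\sqrt{170}$ gives them mean 0 and variance 1 in the equally weighted mixture, and preserves the violation. Random labels do not repair (1) either, as shown at the end of Appendix B.

The discrepancy arises in the derivation of equation (15) of [4]. There the squared error of row $i$ is expanded using $g_{i,j}$ for $j\ne i$ and $g_{i,i}$, but not $m^{\boldsymbol\delta}_{i,i}$. That argument therefore establishes $\mathbb E\|\mathbf G-\mathbb E\mathbf G\|_2^2\le\Delta_P^2$, which (2) strengthens.

## V. CONCLUSION

Concentration of the transformed Gram matrix follows from two short variance calculations. The published constant cannot be proved in general, because it is false in some models. It is valid under (4), and its sharp replacement in every case is (3). The convergence rate that motivates GMAC is unaffected.

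## APPENDIX A: PROOF OF THEOREM 1 AND COROLLARY 1

**Proof of Theorem 1:** For a fixed matrix $\mathbf A$ and a random or constant vector $\boldsymbol u$, the Cauchy–Schwarz inequality gives

$$
\mathbb E(\boldsymbol u^T\mathbf A\boldsymbol u)=\sum_{p,q}A_{p,q}\,\mathbb E(u_pu_q)\le\|\mathbf A\|_1\max_p\mathbb E u_p^2 .
\tag{6}
$$

Let $j\le N$, $\delta_i=a$ and $\delta_j=b$. Then $Pm^{\boldsymbol\delta}_{i,j}=\boldsymbol x_i^T\boldsymbol v$, where $\boldsymbol v$ is the average of $r$ feature vectors from cluster $b$, none belonging to object $i$. Here $r=1$ if $j\ne i$, and $r=r_i$ if $j=i$. The vector $\boldsymbol v$ is independent of $\boldsymbol x_i$, with mean $\boldsymbol\mu_b$ and covariance matrix $\boldsymbol\Sigma_b/r$. So $\boldsymbol x_i^T\boldsymbol v$ has mean $P\theta_{a,b}$. Conditioning on $\boldsymbol x_i$ and applying (6), we get

$$
\mathrm{Var}(\boldsymbol x_i^T\boldsymbol v)
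=\frac{\mathbb E(\boldsymbol x_i^T\boldsymbol\Sigma_b\boldsymbol x_i)}{r}+\boldsymbol\mu_b^T\boldsymbol\Sigma_a\boldsymbol\mu_b
\le\tau_P^2\left(\frac{\mu^2+\sigma^2}{r}+\mu^2\right).
\tag{7}
$$

In the last column, $Pg_{i,i}=\mathbf 1_P^T\boldsymbol z_i+2\boldsymbol\mu_a^T\boldsymbol x_i-\boldsymbol\mu_a^T\boldsymbol\mu_a$ has mean $P\theta_a$. The triangle inequality and (6) give

$$
\mathrm{sd}(Pg_{i,i})
\le(\mathbf 1_P^T\boldsymbol\Upsilon_a\mathbf 1_P)^{1/2}+2(\boldsymbol\mu_a^T\boldsymbol\Sigma_a\boldsymbol\mu_a)^{1/2}
\le\kappa_P+2\tau_P\mu .
\tag{8}
$$

The left sides of (2) and (3) are sums of entrywise variances. Adding $N(N-1)$ copies of (7) with $r=1$ and $N$ copies of the square of (8), and dividing by $P^2$, gives (2). Including (7) with $r=r_i$ for each averaged entry gives (3). ∎

**Proof of Corollary 1:** Since

$$
\Delta_P^2-B_P=\frac{\tau_P^2}{P^2}\,2N(N-1)\mu(\mu+2\sigma),
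\tag{9}
$$

(3) and (4) imply (1). Because $N+c\le2N(N-1)$, the left side of (4) minus its right side is at most $c\sigma^2-4N(N-1)\mu\sigma$. With $c\le2K_0$, this gives the sufficient condition on $\mu$. It also shows that the right side of (3) exceeds $\Delta_P^2$ by at most

$$
\frac{c\,\tau_P^2\sigma^2}{P^2}\le\frac{c\,\Delta_P^2}{N(N-1)} .
$$

Together with $c\le N$, this proves (5). ∎

## APPENDIX B: PROOF OF PROPOSITION 1

The two roots of $t^2=1+\gamma t$ have opposite signs, so they support a random variable $\varepsilon$ with mean zero. It satisfies $\varepsilon^2=1+\gamma\varepsilon$, and hence $\mathbb E\varepsilon^2=1$. Let $\varepsilon_{i,p}$ be independent copies of $\varepsilon$. Put $s_{a,p}=-1$ if $p\equiv a\pmod{K_0}$ and $s_{a,p}=1$ otherwise, and define

$$
x_{i,p}=s_{\delta_i,p}\,(\mu+\sigma\varepsilon_{i,p}).
$$

Then $\boldsymbol\Sigma_a=\sigma^2\mathbf I_P$ and $\boldsymbol\Upsilon_a=\gamma^2\sigma^4\mathbf I_P$. This gives the stated $\tau_P$ and $\kappa_P$, and hence Assumption 2.

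For $a\ne b$, the signs $s_{a,p}$ and $s_{b,p}$ differ for at least $2\lfloor P/K_0\rfloor>P/K_0$ values of $p$. Thus $\theta_{a,a}-\theta_{b,a}>2\mu^2/K_0$. This difference is a coordinate of $\boldsymbol\theta_a-\boldsymbol\theta_b$, so Assumption 1 holds with $\eta=2\mu^2/K_0$.

Since $\mathbb E x_{i,p}^2=\mu^2+\sigma^2$ and $\mu_{b,p}^2=\mu^2$ for every $p$, equality holds in (7). Moreover,

$$
Pg_{i,i}=P(\mu^2+\sigma^2)+(\gamma\sigma^2+2\mu\sigma)\sum_{p=1}^P\varepsilon_{i,p}
$$

has standard deviation $\kappa_P+2\tau_P\mu$, so equality holds in (8). All $N$ averaged entries are defined, and therefore (2) and (3) are equalities. By (9), this model violates (1) whenever (4) fails. The converse is Corollary 1. ∎

**Remark (random labels):** In the example of Section IV-B, replace 13 by 50 and allow any $\boldsymbol\delta\in\{1,2\}^4$. Both assumptions still hold, and (7) and (8) are again equalities. Some cluster has at least two members, so $c\ge1$. By (9),

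$$
\mathbb E\|\mathbf M^{\boldsymbol\delta}-\boldsymbol\Theta\|_2^2-\Delta_P^2\ge\frac{\tau_P^2}{P^2}\,(50^2-24\cdot101)>0 .
$$

Thus (1) fails for every label vector in this model, and so under every distribution of the labels. Assigning values to the undefined entries of singleton clusters can only increase the left side.
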